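# Sharp Breakdown Points for Loglinear Models With Positive and Negative Contamination

Claude

*Autonomous unpublished manuscript*

An outlying cell of a contingency table is either too large or too small, a distinction that the usual breakdown point ignores. Let $\delta$ be the least number of cells in which two distinct fits of a loglinear model differ. An equivariant estimator can withstand only fewer than $\delta/2$ arbitrary outliers. This article finds the exact limit when signs are taken into account. For every hierarchical model for a complete table, some equivariant estimator withstands up to $a$ inflated and $b$ deflated cells, at most $m$ in all (where $\max(a,b)\le m\le a+b$), if and only if $a+b<\delta$ and $m<\nu$. The number $\nu$ is given in closed form, and is at least $(1-1/q)\delta$ if every variable has at least $q$ levels. The best equivariant breakdown point under positive contamination is therefore up to twice the value attained by Shane and Simonoff (2001). The same optimum applies when cells of a table of positive counts are replaced by arbitrary nonnegative integers. For hierarchical models and prespecified $(a,b,m)$, an estimator attaining the limit can be computed in $O(d^3\log d)$ operations on a table with $d$ cells.

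**Key Words:** Contingency table; Equivariance; Hierarchical model; Least median of squares; One-sided contamination.

## 1. INTRODUCTION

A few outlying cells can ruin the maximum likelihood fit of a loglinear model, and the breakdown point measures how many of them a robust fit can absorb. The direction of the outliers often matters. Excessive counts are the object of interest in the drug safety tables of DuMouchel (1999). In the simulations of Kuhnt, Rapallo, and Rehage (2014), two outliers in one row were much harder to identify when they had the same sign.

Müller (1995) and Mili and Coakley (1996) determined the largest breakdown point of an equivariant regression estimator for a given design. Shane and Simonoff (2001) carried this theory to tables with $d$ cells. Their Theorems 1 and 3 state that the largest value is $\lfloor(\delta+1)/2\rfloor/d$, and that it is attained by versions of the least median of squares (LMS) and least trimmed squares estimators of Rousseeuw (1984). Their Theorem 4 concerns positive contamination. It places the breakdown point of their robust Pearson estimators between this value and $\lfloor(d+1)/2\rfloor/d$. They noted that the lower value is correct for two particular models, and left the general case open.

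Hubert (1997) and Terbeck and Davies (1998) showed that the $L_1$ estimator has optimal breakdown behavior in two-way tables, and Mizera and Müller (1999) attained the same bound for general designs with M-estimators. Müller and Neykov (2003) treated trimmed likelihood estimators, and Kuhnt (2010) studied the effect of the positions of the outliers. For outliers in the worst positions, these guarantees stop at about $\delta/2$ cells.

Two other subjects supply relevant ideas. Counts of the positive and negative entries of null vectors govern the recovery of sparse nonnegative signals (Donoho and Tanner 2005; Wang, Xu, and Tang 2011; Zarucha and Jung 2024). The smaller count matters there, while the larger one matters here. Also, a hierarchical model is an instance of a downset code. The minimum distance $\delta$ of such a code is known, and Srinivasan, Tripathi, and Venkitesh (2019) showed how to correct fewer than $\delta/2$ errors in otherwise exact data.

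In this article the single bound of Shane and Simonoff is extended to an exact trade-off among the numbers of inflated cells, deflated cells, and outliers in all. The main result, Theorem 2, evaluates this trade-off for every hierarchical model, with any numbers of variables and levels. Section 2 defines the estimators and gives their breakdown properties. Section 3 gives a polynomial-time algorithm, Section 4 treats efficiency and goodness of fit, and Section 5 contains examples. The proofs are in the appendix.

## 2. SIGNED LEAST MEDIAN ESTIMATORS

### 2.1 DEFINITIONS

Let $\mathbf n$ be a table with $d$ cells, and put $\mathbf y=\ln\mathbf n$. As in Shane and Simonoff (2001), the entries of $\mathbf n$ are treated as positive real numbers. Integer tables with zeros are covered in Theorem 3.

The model for the expected counts is $\ln\mathbf e=\mathbf Z\boldsymbol\beta$, where $\mathbf Z$ is $d\times p$ of rank $p$ and its column space $V$ contains the constants. An estimator $\hat{\boldsymbol\beta}$ is identified with its logged fit $\hat{\mathbf u}=\mathbf Z\hat{\boldsymbol\beta}$. It is *log scale regression equivariant* (LSRE) if $\hat{\mathbf u}(\mathbf y+\mathbf v)=\hat{\mathbf u}(\mathbf y)+\mathbf v$ for all $\mathbf v\in V$. Throughout, $\|\cdot\|$ is the maximum norm.

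Let $w_+(\mathbf v)$, $w_-(\mathbf v)$, and $w(\mathbf v)$ be the numbers of positive, negative, and nonzero entries of $\mathbf v$, and define

$$
\delta=\min_{\mathbf 0\ne\mathbf v\in V}w(\mathbf v),\qquad
\nu=\min_{\mathbf 0\ne\mathbf v\in V}\max\{w_+(\mathbf v),w_-(\mathbf v)\}.\tag{2.1}
$$

Then $\delta/2\le\nu\le\delta$. In the notation of Shane and Simonoff, $\delta=d-G$.

A *budget* is a triple $B=(a,b,m)$ of nonnegative integers with $\max(a,b)\le m\le a+b$ and $m<d$. It permits the contaminations

$$
\mathcal C_B=\{\mathbf c\in\mathbb R^d:\ w_+(\mathbf c)\le a,\ w_-(\mathbf c)\le b,\ w(\mathbf c)\le m\}.
$$

An estimator *withstands* $B$ at $\mathbf y$ if $\hat{\mathbf u}(\mathbf y+\mathbf c)$ is bounded over $\mathbf c\in\mathcal C_B$. The budget $(m,m,m)$ describes $m$ arbitrary outliers, and $(m,0,m)$ describes positive contamination. For a given kind of contamination, the breakdown point is the least $m/d$ such that altering at most $m$ cells can make the estimate unbounded.

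The budget $B$ is called *feasible* if no nonzero $\mathbf v\in V$ satisfies

$$
w_+(\mathbf v)\le a+b,\qquad w_-(\mathbf v)\le a+b,\qquad w(\mathbf v)\le 2m.\tag{2.2}
$$

For a residual vector $\mathbf r$, with order statistics taken in increasing order, let

$$
\rho_B(\mathbf r)=\max\{r_{(d-a)},\ -r_{(b+1)},\ |r|_{(d-m)}\}.\tag{2.3}
$$

This is the least $\epsilon\ge0$ such that the residuals outside $[-\epsilon,\epsilon]$ fit within the budget. Equivalently, it is the distance from $\mathbf r$ to $\mathcal C_B$. The *signed least median estimator* $\hat{\mathbf u}_B$ minimizes $\rho_B(\mathbf y-\mathbf u)$ over $\mathbf u\in V$. For $B=(m,m,m)$ the criterion reduces to $\rho_m(\mathbf r)=|r|_{(d-m)}$, which gives unweighted LMS on the logged counts.

### 2.2 PROPERTIES OF THE ESTIMATORS

**Lemma 1.** *If $B$ is feasible, there is a constant $K$, depending only on $V$ and $B$, such that*

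$$
\|\mathbf u-\mathbf u'\|\le K\{\rho_B(\mathbf y-\mathbf u)+\rho_B(\mathbf y-\mathbf u')\}
$$

*for all $\mathbf y\in\mathbb R^d$ and $\mathbf u,\mathbf u'\in V$.*

**Lemma 2.** *If $B$ is feasible, then $\hat{\mathbf u}_B$ exists and can be chosen to be LSRE.*

This choice is assumed in what follows.

### 2.3 BREAKDOWN POINTS

Theorem 1 reduces the breakdown problem to a question about sign patterns in $V$. Its second part is a signed form of the usual equivariance argument (Mili and Coakley 1996; Davies and Gather 2005).

**Theorem 1.** *Consider any loglinear model. If $B$ is feasible, then $\hat{\mathbf u}_B$ withstands $B$ at every table, and*

$$
\|\hat{\mathbf u}_B(\mathbf y+\mathbf c)-\mathbf v\|\le 2K\|\mathbf y-\mathbf v\|
\qquad(\mathbf y\in\mathbb R^d,\ \mathbf v\in V,\ \mathbf c\in\mathcal C_B).\tag{2.4}
$$

*If $B$ is not feasible, then no LSRE estimator withstands $B$ at any table. In that case no estimator, equivariant or not, satisfies $\hat{\mathbf u}(\mathbf v+\mathbf c)=\mathbf v$ for all $\mathbf v\in V$ and $\mathbf c\in\mathcal C_B$.*

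Now let the table be a complete cross-classification in which variable $j$ has $q_j\ge2$ levels. For a set $F$ of variables write $q_F=\prod_{j\in F}q_j$. A *hierarchical model* is given by a nonempty family $\Delta$ of sets of variables that is closed under taking subsets. Its space $V=V(\Delta)$ is spanned by the functions that depend only on the variables in some $F\in\Delta$. The maximal members of $\Delta$ are its *generators*.

**Theorem 2.** *For every hierarchical model, $\delta=\min_F d/q_F$, where $F$ ranges over the generators, and*

$$
\nu=\min\left\{\min_F\frac d{q_F},\ \ \min_{F\ne F',\ q_F=q_{F'}}\left(\frac d{q_F}-\frac d{q_{F\cup F'}}\right)\right\}.\tag{2.5}
$$

*The last minimum is over pairs of generators, and is omitted if no such pair exists. Moreover, the budget $(a,b,m)$ is feasible, and hence can be withstood by an LSRE estimator, if and only if*

$$
a+b<\delta\qquad\text{and}\qquad m<\nu.\tag{2.6}
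$$

The formula for $\delta$ is the known one; the new assertions are (2.5) and (2.6). They follow from an analysis of the vectors in $V$ with fewer than $2\nu$ nonzero entries. Kasami and Tokura (1970) studied an analogous range of weights for binary Reed–Muller codes.

By (2.5), $\nu=\delta$ whenever the numbers $q_F$ of the generators are distinct. In all cases $\nu\ge(1-1/\min_jq_j)\delta$.

Let $t_*=\lfloor(\delta-1)/2\rfloor$ be the number of outliers covered by Theorem 3 of Shane and Simonoff. The case $a=b=m$ of (2.6) recovers their bound. However, the budget

$$
B_*=\bigl(t_*,\ t_*,\ \min\{2t_*,\nu-1\}\bigr)\tag{2.7}
$$

is also feasible. Thus a single estimator has the maximal ordinary breakdown point and also withstands up to twice as many outliers when their signs are mixed. One-sided budgets raise the breakdown point itself.

**Theorem 3.** *Consider any loglinear model.*

*(a) Under positive contamination, the largest breakdown point of an LSRE estimator is $\nu/d$ at every table. It is attained by $\hat{\mathbf u}_B$ with $B=(\nu-1,0,\nu-1)$.*

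*(b) Extend this estimator to tables with $z<\nu$ zeros by deleting the zero cells and using the budget $(\nu-1-z,0,\nu-1-z)$. When cells of a table of positive integers are replaced by arbitrary nonnegative integers, its breakdown point is at least $\nu/d$. If $\mathbf Z$ can be taken to have rational entries, as it can for hierarchical models, no LSRE estimator has a breakdown point above $\nu/d$.*

Part (b) places no restriction on the direction of the contamination. It is consistent with the upper bound of Shane and Simonoff, whose proof allows positive entries arbitrarily close to zero. The bound on the effect of deflated cells in (b) depends on the size of the original counts, so a budget with $b>0$ is preferable when such cells are expected.

The robust Pearson estimators minimize either the $h$th smallest, or the sum of the $h$ smallest, of the terms $(n_k-e_k)^2/e_k$. They are not LSRE, so they require a separate argument.

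**Theorem 4.** *For every loglinear model, every positive table, and every $h$, the breakdown point of the robust Pearson estimators under positive contamination is at most $\lfloor(\delta+1)/2\rfloor/d$. Here the least favorable minimizer is used if there are several.*

With this convention, the lower bound in Theorem 4 of Shane and Simonoff is always the exact value, and no other amount of trimming improves it.

## 3. COMPUTATIONAL ISSUES

The criterion (2.3) is not convex, and a search over a limited number of random elemental subsets carries no breakdown guarantee. By Lemma 1, however, it is enough to minimize the criterion to within a factor that does not depend on the data. For hierarchical models this can be done recursively. Assembling a solution slice by slice is a familiar device in the decoding of polynomial codes (e.g., Gopalan, Klivans, and Zuckerman 2008). Here the signs keep the lists short, since one fit suffices for each possible number of inflated cells.

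Fix a variable $j$ with $q$ levels, and let $\mathbf y_1,\dots,\mathbf y_q$ be the corresponding slices of $\mathbf y$. Put

$$
\Delta^-=\{F\in\Delta:j\notin F\},\qquad
\Delta^+=\{F\setminus\{j\}:j\in F\in\Delta\}.
$$

If $\Delta^+$ is empty, set $V(\Delta^+)=\{\mathbf 0\}$. A vector lies in $V(\Delta)$ exactly when its slices lie in $V(\Delta^-)$ and their differences lie in $V(\Delta^+)$.

For $m<\nu$, define an ordered list $\mathcal L(\mathbf y,\Delta,m)$ of $m+1$ fits as follows. If there are no variables, the list contains only $\mathbf y$. Otherwise slice along the last variable and perform these steps, breaking ties by order of enumeration.

1. For each $s$ compute $\mathcal L_s=\mathcal L(\mathbf y_s,\Delta^-,\lfloor m/q\rfloor)$. For each $t\ne s$ compute $\mathcal L_{st}=\mathcal L(\mathbf y_t-\mathbf y_s,\Delta^+,m)$, or take $\mathcal L_{st}=(\mathbf 0)$ if $\Delta^+$ is empty.
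2. For each $s$, each $\mathbf u\in\mathcal L_s$, and each $l\ne s$, let $\mathbf g_l(s,\mathbf u)$ minimize $\rho_{\lfloor m/2\rfloor}(\mathbf y_l-\mathbf u-\mathbf g)$ over $\mathbf g\in\mathcal L_{sl}$.
3. For all $s\ne t$, $\mathbf u\in\mathcal L_s$, and $\mathbf g\in\mathcal L_{st}$, form a candidate whose slice $s$ is $\mathbf u$, whose slice $t$ is $\mathbf u+\mathbf g$, and whose other slices are $\mathbf u+\mathbf g_l(s,\mathbf u)$.
4. For $i=0,\dots,m$, return the candidate whose residuals minimize $\rho_{(i,m-i,m)}$.

Let $\hat{\mathbf u}^\circ_B$ be the first member of $\mathcal L(\mathbf y,\Delta,m)$ whose residuals minimize $\rho_B$.

**Theorem 5.** *For every hierarchical model and feasible budget $B$, the estimator $\hat{\mathbf u}^\circ_B$ is LSRE and satisfies (2.4), with a possibly larger constant depending only on the model and $B$. It is computed from $\mathbf y$ in $O(d^3\log d)$ additions, subtractions, and comparisons, where the implied constant is absolute.*

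## 4. LARGE-SAMPLE RESULTS

Efficiency can be recovered by rejecting outliers and refitting, as in Rousseeuw and Leroy (1987) and Gervini and Yohai (2002). Let $\hat{\mathbf u}$ be $\hat{\mathbf u}_B$ or $\hat{\mathbf u}^\circ_B$, with residuals $\mathbf r$. Put

$$
\tau=\min\{1,\exp(-\tfrac14\min_k\hat u_k)\},\qquad
R=\{k:|r_k|\le\rho_B(\mathbf r)+\tau\}.
$$

Let $\tilde{\mathbf u}$ be the Poisson maximum likelihood fit based on the cells in $R$. It need not be LSRE.

**Theorem 6.** *If $B$ is feasible, then $\tilde{\mathbf u}$ withstands $B$ at every table. Suppose further that the uncontaminated table is Poisson or multinomial with mean $N\boldsymbol\pi$, where $\ln\boldsymbol\pi\in V$ is fixed and $N\to\infty$. Let the contamination $\mathbf c\in\mathcal C_B$ have a fixed support $S$, on which its entries are bounded away from zero but may depend on the data. Then, with probability tending to one, $R$ is the complement of $S$.*

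In this setting $\tilde{\mathbf u}$ is asymptotically as efficient as maximum likelihood with the outlying cells known. By the standard theory for that fit (Agresti 1990), the Pearson statistic on $R$ is asymptotically chi-squared on $d-|S|-p$ degrees of freedom.

## 5. EXAMPLES

### 5.1 TWO-WAY TABLES

For independence in an $I\times J$ table with $I\le J$, Theorem 2 gives $\delta=I$. It gives $\nu=I$ if $I<J$, and $\nu=I-1$ if $I=J$.

For $3\le I\le J$, the uniform association model has the same $\delta$, $\nu$, and feasible budgets as independence. To see this, suppose that $\mathbf v$ has a nonzero association parameter. Any two of its rows agree in at most one column, so $w(\mathbf v)\ge I(J-1)/2$. This is at least $I$, and it exceeds $2(\nu-1)$ for the value of $\nu$ just given.

In the $5\times5$ simulations of Shane and Simonoff (2001), three inflated cells in one row defeated the robust estimators. The budget $(3,0,3)$ is feasible and covers that case. Their fits to a $4\times4$ archaeological table flagged two large cells in one row. Two outliers exceed the guarantee for those fits, but are covered by the feasible budget $(2,0,2)$.

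### 5.2 MULTIWAY TABLES

Table 1 compares the guarantees for several models. Its last line shows that there may be no gain when the variables have very few levels.

**Table 1.** Numbers of Outlying Cells Withstood. The earlier guarantee is $t_*$, the optimum for positive contamination is $\nu-1$, and $B_*$ is the two-sided budget (2.7).

| Model | $\delta$ | $t_*$ | $\nu-1$ | $B_*$ |
|---|---|---|---|---|
| Independence, $5\times5$ | 5 | 2 | 3 | (2, 2, 3) |
| Independence, $8\times8$ | 8 | 3 | 6 | (3, 3, 6) |
| Uniform association, $10\times12$ | 10 | 4 | 9 | (4, 4, 8) |
| Mutual independence, $5\times5\times5$ | 25 | 12 | 19 | (12, 12, 19) |
| No three-factor interaction, $4\times5\times6$ | 4 | 1 | 3 | (1, 1, 2) |
| Independence given the first variable, $2\times3\times3$ | 3 | 1 | 1 | (1, 1, 1) |

## 6. CONCLUSION

For hierarchical models, the two inequalities (2.6) describe exactly how many inflated and deflated cells an equivariant estimator can withstand, and the limit is attained in time polynomial in the number of cells.

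Several questions remain. The budget has to be chosen in advance, and protection in one direction is paid for in the other. The constants in Theorems 1 and 5 have not been evaluated, and accuracy at small counts has not been studied. It would also be useful to have formulas like (2.5) for incomplete tables and for general models with ordered categories, to which Theorems 1 and 3 already apply.

## APPENDIX

**Proof of Lemma 1:** The vectors of $\mathbb R^d$ that satisfy (2.2) form a closed cone $\mathcal D$. It contains $\mathcal C_B-\mathcal C_B$ and meets $V$ only at $\mathbf 0$. Since the unit sphere of $V$ is compact, there is a $K$ with $\|\mathbf v\|\le K\operatorname{dist}(\mathbf v,\mathcal D)$ for all $\mathbf v\in V$. Take $\mathbf c,\mathbf c'\in\mathcal C_B$ nearest to $\mathbf y-\mathbf u$ and $\mathbf y-\mathbf u'$. Then $\mathbf u'-\mathbf u$ is within $\rho_B(\mathbf y-\mathbf u)+\rho_B(\mathbf y-\mathbf u')$ of $\mathbf c-\mathbf c'\in\mathcal D$. □

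**Proof of Lemma 2:** The criterion is continuous, and by Lemma 1 it tends to infinity with $\|\mathbf u\|$. Its minimizers therefore form a nonempty compact set. Let $\Pi$ be the orthogonal projection onto $V$. Take the lexicographically smallest minimizer for $\mathbf y-\Pi\mathbf y$, and add $\Pi\mathbf y$. □

**Proof of Theorem 1:** At the table $\mathbf y+\mathbf c$, the minimum of the criterion is at most $\rho_B(\mathbf y+\mathbf c-\mathbf v)\le\|\mathbf y-\mathbf v\|$. Lemma 1 now gives (2.4).

Conversely, let $\mathbf 0\ne\mathbf v\in V$ satisfy (2.2), with $P=w_+(\mathbf v)$ and $M=w_-(\mathbf v)$. Let $\mathbf c$ agree with $\mathbf v$ on $i$ positive and $j$ negative entries and vanish elsewhere. Then $\mathbf c'=\mathbf c-\mathbf v$ has $M-j$ positive and $P-i$ negative entries. Both vectors respect the limits $a$ and $b$ when

$$
(P-b)^+\le i\le\min(a,P),\qquad (M-a)^+\le j\le\min(b,M).
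$$

These ranges are nonempty because $P,M\le a+b$. The least value of $i+j$ is one of $0$, $P-b$, $M-a$, and $P+M-a-b$, each of which is at most $m$. In the same way, the least value of $P+M-i-j$, namely $(P-a)^++(M-b)^+$, is at most $m$. Since $i+j$ takes all intermediate values and $P+M\le2m$, some choice has $P+M-m\le i+j\le m$. For this choice $\mathbf c,\mathbf c'\in\mathcal C_B$.

An LSRE estimator satisfies $\hat{\mathbf u}(\mathbf y+T\mathbf c)-\hat{\mathbf u}(\mathbf y+T\mathbf c')=T\mathbf v$ for all $T>0$, so it does not withstand $B$. The last assertion follows from $\mathbf 0+\mathbf c=\mathbf v+\mathbf c'$. □

**Preliminaries for Theorem 2:** Write the right side of (2.5) as $d\theta$, where $\theta=\theta(\Delta)$. Its value is unchanged if $F$ and $F'$ range over all of $\Delta$. Indeed, the term for a pair is at least $d/(2q_F)$, and this is at least the first minimum if either set is not a generator. Hence $\theta$ cannot decrease when $\Delta$ is reduced. In the notation of Section 3,

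$$
\theta(\Delta^-)\ge\theta,\qquad \theta(\Delta^+)\ge q\theta\quad(\Delta^+\text{ nonempty}).
$$

Let $\mathbf v=\sum_F\mathbf v^F$ be the analysis of variance decomposition, in which $\mathbf v^F$ depends only on the variables in $F$ and sums to zero over each of them. The maximal sets $F$ with $\mathbf v^F\ne\mathbf 0$ will be called the *leading sets* of $\mathbf v$. They are the generators of the smallest hierarchical model containing $\mathbf v$.

Slice along a variable $j$ with $q$ levels. For $j\notin H$ we have $(\mathbf v_s)^H=\mathbf v^H+\mathbf v^{H\cup\{j\}}(\cdot,s)$. Say that a pair of levels $(s,t)$ *separates* a leading set $F\ni j$ if $\mathbf v^F(\cdot,s)\ne\mathbf v^F(\cdot,t)$. The identity gives the first two of the following facts.

- (S1) A leading set that omits $j$ is a leading set of every slice.
- (S2) If $(s,t)$ separates $F$, then $F\setminus\{j\}$ is a leading set of $\mathbf v_s-\mathbf v_t$. If $(s,t)$ separates all the leading sets containing $j$, the difference has no leading sets besides these.
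- (S3) Any one or two leading sets containing $j$ are separated by a common pair.

For one set, (S3) holds because the $\mathbf v^F(\cdot,s)$ sum to zero and are not all zero. For two, suppose that $(s,t)$ separates $F$ but not $F'$. There is then an $l$ such that both $(l,s)$ and $(l,t)$ separate $F'$, and one of these pairs separates $F$.

Let $\mu(\mathbf v)$ be the proportion of nonzero entries of $\mathbf v$. It is the average of the $\mu(\mathbf v_l)$, so for $s\ne t$,

$$
\mu(\mathbf v)\ge\frac1q\,\mu(\mathbf v_s-\mathbf v_t)+\Bigl(1-\frac2q\Bigr)\min_l\mu(\mathbf v_l).\tag{A.1}
$$

One more elementary fact is needed.

- (S4) An $I\times J$ array $(f_s+g_t)$, with $f$ and $g$ both nonconstant, has at least $I+J-2$ nonzero entries.

Indeed, two rows with different $f_s$ contain at least $J$ nonzero entries, and every other row contains at least one.

For incomparable sets $F,F'$, labeled so that $I=q_{F\setminus F'}\le J=q_{F'\setminus F}$, put

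$$
\sigma(F,F')=\frac{I+J-2}{q_{F\cup F'}}=\frac{I+J-2}{I}\cdot\frac1{q_{F'}}.
$$

Let $F,F'\in\Delta$. If $J=I$, then $\sigma=2(1/q_F-1/q_{F\cup F'})$. If $J\ge I+2$, then $\sigma\ge2/q_{F'}$. If $J=I+1$, then $\sigma=(2-1/I)/q_{F'}$, where $I\ge2$. Thus

$$
\sigma(F,F')\ge\tfrac32\theta,\qquad\text{and}\qquad
\sigma(F,F')\ge2\theta\ \text{ unless }\ J=I+1.\tag{A.2}
$$

**Lemma A.1.** *Let $\mathbf v\in V(\Delta)$.*

*(i) If $F$ is a leading set of $\mathbf v$, then $\mu(\mathbf v)\ge1/q_F\ge\theta$.*

*(ii) If $\mathbf v$ has exactly two leading sets $F,F'$, then $\mu(\mathbf v)\ge\sigma(F,F')$.*

*(iii) If $\mathbf v$ has at least two leading sets, then $\mu(\mathbf v)\ge3\theta/2$.*

**Proof:** By (S1), every way of fixing the variables outside $F$ leaves a nonzero function. This proves (i).

Parts (ii) and (iii) are proved by induction on the number of variables. If $F$ and $F'$ are disjoint, (ii) is (S4). Otherwise slice along $j\in F\cap F'$ and take a pair that separates both sets. By (S2) and (A.1),

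$$
\mu(\mathbf v)\ge q^{-1}\sigma(F\setminus\{j\},F'\setminus\{j\})=\sigma(F,F').
$$

For exactly two leading sets, (iii) follows from (ii) and (A.2). If there are more, take any variable. Either two leading sets omit it, and the induction hypothesis applies to every slice, or two contain it, and the hypothesis applies to a difference of slices. In the latter case use (A.1) and $\theta(\Delta^+)\ge q\theta$. □

**Lemma A.2.** *If $\mathbf v\in V(\Delta)$ has at least three leading sets, then $\mu(\mathbf v)\ge2\theta$.*

**Proof:** Take a counterexample with as few variables as possible. We may assume that the leading sets generate $\Delta$.

No two variables belong to exactly the same leading sets. If two did, they could be merged into one variable whose levels are the pairs of their levels. This changes neither $\mu(\mathbf v)$, the model space, nor $\theta$. The leading sets are also preserved, since a smaller hierarchical model for the merged table would be one for the original table.

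*Step 1: Each variable is omitted by at most two leading sets and contained in at most two.* If three leading sets omit a variable, then (S1) and minimality give $\mu(\mathbf v_l)\ge2\theta$ for every slice, a contradiction.

Suppose that three leading sets contain a variable with $q$ levels. No pair separates all three, since otherwise minimality and (A.1) would give $\mu(\mathbf v)\ge2\theta$. It follows that no $q-1$ slices coincide, since the remaining level and any other would separate all three sets. In particular $q\ge3$.

If $q\ge4$, there are two disjoint pairs of unequal slices. This is clear if two classes of equal slices each have at least two members. Otherwise at least two classes are singletons, and these can be paired with any two other slices. By Lemma A.1(i), each of the two pairs has $\mu(\mathbf v_s)+\mu(\mathbf v_t)\ge q\theta$. Hence $\mu(\mathbf v)\ge2\theta$.

If $q=3$, each of the three sets is separated by at least two of the three pairs, so each pair separates exactly two of the sets. Lemma A.1(iii) then gives

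$$
\mu(\mathbf v)\ge\frac16\sum_{s<t}\mu(\mathbf v_s-\mathbf v_t)\ge\frac16\cdot3\cdot\frac32\cdot3\theta>2\theta.
$$

Both cases are contradictions, which proves Step 1. Consequently there are only three or four leading sets.

*Step 2: There are not four leading sets.* If there were, each variable would lie in exactly two. For a variable with $q\ge3$, (A.1) and Lemma A.1(iii) would give $\mu(\mathbf v)\ge\frac32\theta+\frac13\cdot\frac32\theta=2\theta$. So all variables are binary. Take one, lying in $F$ and $F'$, say. By (S2), (A.1), and Lemma A.1(ii), $\mu(\mathbf v)\ge\sigma(F,F')$. Since $q_{F\setminus F'}$ and $q_{F'\setminus F}$ are both even, (A.2) gives a contradiction.

*Step 3: Bounds for three leading sets.* Call the sets $F_1,F_2,F_3$, and let $\{i,j,k\}=\{1,2,3\}$. Each variable lies in one or two of them. Let $\alpha_i$ be the number of levels of the variable lying only in $F_i$, and $\gamma_i$ that of the variable omitted only by $F_i$. Either number is 1 if there is no such variable. Then $q_{F_i\setminus F_j}=\alpha_i\gamma_j\ge2$. Put $W=w(\mathbf v)<2d\theta$ and

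$$
A_k=\frac d{q_{F_k}}=\gamma_k\alpha_i\alpha_j,\qquad
A_{ij}=d\,\sigma(F_i,F_j)=\alpha_k(\alpha_i\gamma_j+\alpha_j\gamma_i-2).
$$

If $\alpha_k\ge2$, slice along the variable lying only in $F_k$. The sparsest slice has $\mu<2\theta$, so by (S1) and minimality its leading sets are exactly $F_i$ and $F_j$. Lemma A.1 and (A.1) give

$$
W\ge A_{ij},\qquad W\ge A_k+(1-2/\alpha_k)A_{ij}.\tag{A.3}
$$

If $\gamma_k\ge2$, slice along the variable omitted only by $F_k$, and take a pair that separates $F_i$ and $F_j$. This gives

$$
W\ge A_{ij}+(1-2/\gamma_k)A_k.\tag{A.4}
$$

If $\alpha_k=\gamma_k=1$, there are exactly four variables, and

$$
v(x,s,t,x')=f(x,s)+g(s,t)+h(t,x').
$$

Here $x,s,t,x'$ have $\alpha_i,\gamma_j,\gamma_i,\alpha_j$ levels, respectively, and the three terms correspond to $F_i,F_k,F_j$. Choose $s_0$ and $t_0$ with $f(\cdot,s_0)$ and $h(t_0,\cdot)$ nonconstant. Regard $\mathbf v$ as a collection of $\alpha_i\times\alpha_j$ blocks indexed by $(s,t)$. By (S4), block $(s_0,t_0)$ has at least $\alpha_i+\alpha_j-2$ nonzero entries. Each other block $(s_0,t)$ has one in every column, and each other block $(s,t_0)$ has one in every row. Hence

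$$
W\ge(\alpha_i+\alpha_j-2)+(\gamma_i-1)\alpha_j+(\gamma_j-1)\alpha_i=A_{ij}.\tag{A.5}
$$

*Step 4: Reduction to a single table.* In every case $W\ge A_{ij}$, so (A.2) forces $|\alpha_i\gamma_j-\alpha_j\gamma_i|=1$ for all three pairs. By Cramer's rule,

$$
(\alpha_3,\gamma_3)=\pm(\alpha_1,\gamma_1)\pm(\alpha_2,\gamma_2).
$$

All entries are positive, so one of the three vectors is the sum of the other two. After renumbering,

$$
\alpha_3=\alpha_1+\alpha_2,\qquad\gamma_3=\gamma_1+\gamma_2,\qquad
\alpha_2\gamma_1=\ell,\qquad\alpha_1\gamma_2=\ell+1,
$$

with $\ell\ge2$. Then $A_1=\alpha_3\ell$, $A_3=\alpha_3\ell+\alpha_2$, and $A_{12}=\alpha_3(2\ell-1)$. Also $W<2d\theta\le2A_1$. Applying (A.3) and (A.4) with $k=3$ gives

$$
\begin{aligned}
0&>W-2A_1\ge(\alpha_3-4)(\ell-1)+\alpha_2-2,\\
0&>W-2A_1\ge(\gamma_3-2)\alpha_1\alpha_2-\alpha_1-\alpha_2.
\end{aligned}
$$

The first line forces $\alpha_3\le4$, and the second forces $\gamma_3\le3$. Hence $\ell(\ell+1)=\alpha_1\alpha_2\gamma_1\gamma_2\le8$, so $\ell=2$. Since $\alpha_1\gamma_2=3$ and $\gamma_2\le2$, the only possibility is

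$$
(\alpha_1,\gamma_1)=(3,2),\qquad(\alpha_2,\gamma_2)=(1,1),\qquad(\alpha_3,\gamma_3)=(4,3).
$$

*Step 5: The remaining table.* Now $15=A_{13}\le W<2A_1=16$, so (A.5) is an equality for $(i,j,k)=(1,3,2)$. The blocks are $3\times4$. Block $(s_0,t_0)$ has exactly five nonzero entries, each other block $(s_0,t)$ has four, each other block $(s,t_0)$ has three, and the remaining blocks vanish.

Since $F_2$ is a leading set, $g$ is not additive. So there are $s_1\ne s_0$ and $t_1\ne t_0$ with

$$
\kappa=g(s_0,t_0)-g(s_0,t_1)-g(s_1,t_0)+g(s_1,t_1)\ne0.
$$

The same alternating sum of the four blocks equals $\kappa$ in every position. Block $(s_1,t_1)$ vanishes, so $f(\cdot,s_1)$ and $h(t_1,\cdot)$ are constant. Block $(s_0,t_1)$ therefore has constant rows, and hence exactly one nonzero row. Likewise, block $(s_1,t_0)$ has exactly one nonzero column. Outside that row and column, block $(s_0,t_0)$ equals $\kappa$. This gives it at least $2\cdot3=6$ nonzero entries, a contradiction. □

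**Proof of Theorem 2:** Let $\boldsymbol\chi_F$ be the indicator of the cells in which every variable of $F$ is at level 1. For $F\in\Delta$ it lies in $V$ and has $d/q_F$ nonzero entries. Together with Lemma A.1(i), this gives the formula for $\delta$.

We claim that every nonzero $\mathbf v\in V$ satisfies

$$
w(\mathbf v)\ge2d\theta\qquad\text{or}\qquad\max\{w_+(\mathbf v),w_-(\mathbf v)\}\ge\delta.\tag{A.6}
$$

Suppose that the first inequality fails. By Lemma A.2, $\mathbf v$ has at most two leading sets. If it has only one, $F$, then it takes some nonzero value on at least $d/q_F\ge\delta$ cells.

If it has two, then by Lemma A.1(ii) and (A.2) they can be labeled so that $q_{F\setminus F'}=I$ and $q_{F'\setminus F}=I+1$. Fix levels of the variables in $F\cap F'$ at which $\mathbf v$ is not identically zero. What remains is a nonzero $I\times(I+1)$ array $(f_s+g_t)$, each entry of which represents $d/q_{F\cup F'}$ cells. If $f$ or $g$ is constant, some whole column or row has a constant nonzero value. Otherwise (S4) gives at least $2I-1$ nonzero entries. In either case at least $I$ nonzero entries have the same sign. They represent at least $Id/q_{F\cup F'}=d/q_{F'}\ge\delta$ cells, which proves (A.6).

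Since $\delta\ge d\theta$, (A.6) implies $\nu\ge d\theta$. If $F\ne F'$ and $q_F=q_{F'}$, then $\boldsymbol\chi_F-\boldsymbol\chi_{F'}$ has exactly $d/q_F-d/q_{F\cup F'}$ entries of each sign. These vectors and the $\boldsymbol\chi_F$ show that $\nu\le d\theta$. This proves (2.5).

If (2.6) holds, then (A.6) excludes (2.2), so the budget is feasible. If $a+b\ge\delta$, then a $\boldsymbol\chi_F$ with $\delta$ nonzero entries satisfies (2.2), because $a+b\le2m$. If $m\ge\nu$, then a vector attaining $\nu$ in (2.1) satisfies (2.2), because $m\le a+b$. □

**Proof of Theorem 3:** The budget $(\nu-1,0,\nu-1)$ is feasible by (2.1), so Theorem 1 gives the lower bound in (a). For the upper bound, let $\mathbf v$ attain $\nu$, with positive and negative parts $\mathbf v^+$ and $\mathbf v^-$. Each of the tables $\mathbf y+T\mathbf v^+$ and $\mathbf y+T\mathbf v^-$ has at most $\nu$ inflated cells, and their LSRE fits differ by $T\mathbf v$. Let $T\to\infty$.

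If $\mathbf Z$ is rational, the vectors of $V$ with the same sign pattern as $\mathbf v$ form a relatively open cone in a rational subspace. Hence $\mathbf v$ can be taken to have integer entries. When $T$ is a positive integer multiple of $\ln2$, both contaminated tables then have integer counts. This proves the upper bound in (b).

For the lower bound in (b), let at most $\nu-1$ cells be replaced, $z$ of them by zeros. Since $z<\delta$, the design for the nonzero cells has rank $p$, and its value of $\nu$ is at least $\nu-z$. The stated budget is therefore feasible for it. On these cells, write the contaminated logged counts as $\mathbf y^*=\mathbf y'+\mathbf c$, where $\mathbf y'=\min(\mathbf y,\mathbf y^*)$ entrywise. Then $\mathbf c$ lies within the budget, and $\mathbf 0\le\mathbf y'\le\mathbf y$ because positive integers are at least 1. By (2.4) with $\mathbf v=\mathbf 0$, the fit on these cells is bounded, and hence so is $\hat{\boldsymbol\beta}$. There are only finitely many possible sets of zero cells. □

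**Proof of Theorem 4:** For a fixed set of cells, the sum or maximum of the Pearson terms tends to infinity with the norm of the logged fit on those cells. It therefore attains its minimum. The robust criteria are minima of finitely many such functions, so they also attain their minima.

Put $m=\lfloor(\delta+1)/2\rfloor$, and let $U\subset V$ be bounded. It suffices to inflate $m$ cells so that some fit outside $U$ is at least as good as every fit in $U$.

If $h>d-m$, replace $m$ counts by a large number $T$. On $U$ the criterion is at least a positive constant times $T^2$. At the constant fit $\ln T$ it is at most $dT$.

If $h\le d-m$, take $\mathbf v\in V$ with support $C$ of size $\delta$. After a change of sign if necessary, $\mathbf v$ is positive on a set $S\subset C$ of size $m$. Note that $h-m\le d-\delta$. Let $\mathbf u$ minimize the criterion computed from the cells outside $C$, with $h-m$ in place of $h$, and let $Q$ be the minimum. If $h\le m$, take $\mathbf u=\mathbf 0$ and $Q=0$.

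For large $T$, inflate the count in each cell $k\in S$ to $\exp(u_k+Tv_k)$. The fit $\mathbf u+T\mathbf v$ lies outside $U$, is exact on $S$, and agrees with $\mathbf u$ outside $C$. Its criterion is thus at most $Q$. For every fit in $U$, the $h$ smallest terms avoid $S$, so at most $\delta-m\le m$ of them come from $C$. Its criterion is thus at least $Q$. □

**Proof of Theorem 5:** By Theorem 2 and the inequalities for $\theta$, we have $\nu(\Delta^-)\ge\nu/q$, and $\nu(\Delta^+)\ge\nu$ when $\Delta^+$ is nonempty. The recursive calls are therefore well defined. All candidates lie in $V$. By induction, adding $\mathbf v\in V$ to $\mathbf y$ adds $\mathbf v$ to every candidate and changes no residual. This proves equivariance.

We show by induction on the number of variables that, for each $\mathbf v\in V$, some member of $\mathcal L(\mathbf y,\Delta,m)$ equals $\mathbf v+O(\epsilon)$, where $\epsilon=\rho_m(\mathbf y-\mathbf v)$. The implied constants depend only on the model and $m$. The case of no variables is immediate.

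Call a cell bad if $|y_k-v_k|>\epsilon$. There are at most $m$ bad cells. Let $s$ be a slice with the fewest, and let $t$ be a slice with the most among the others. Slice $s$ has at most $\lfloor m/q\rfloor$ bad cells, and every slice $l\ne s,t$ has at most $\lfloor m/2\rfloor$.

By induction, $\mathcal L_s$ contains some $\mathbf u=\mathbf v_s+O(\epsilon)$. For each $l\ne s$,

$$
\rho_m\{(\mathbf y_l-\mathbf y_s)-(\mathbf v_l-\mathbf v_s)\}\le2\epsilon,
$$

so $\mathcal L_{sl}$ contains some $\mathbf g'_l=\mathbf v_l-\mathbf v_s+O(\epsilon)$. For $l\ne s,t$, the criterion in step 2 is $O(\epsilon)$ at $\mathbf g'_l$, and hence also at $\mathbf g_l(s,\mathbf u)$. Since $2\lfloor m/2\rfloor<\delta(\Delta^+)$, Lemma 1 gives $\mathbf g_l(s,\mathbf u)=\mathbf g'_l+O(\epsilon)$. If $\Delta^+$ is empty, both vectors are zero. Thus the candidate formed from $s,t,\mathbf u,\mathbf g'_t$ equals $\mathbf v+O(\epsilon)$.

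Let $i$ be the number of bad cells with $y_k>v_k$. The criterion $\rho_{(i,m-i,m)}$ is at most $\epsilon$ at the fit $\mathbf v$. It is therefore $O(\epsilon)$ at the candidate just found, and so also at the fit returned for this $i$. The budget $(i,m-i,m)$ is feasible because $m<\nu$. Lemma 1 completes the induction.

Since $\rho_m\le\rho_B$, it follows that $\rho_B(\mathbf y-\hat{\mathbf u}^\circ_B)\le L\rho_B(\mathbf y-\mathbf v)$ for all $\mathbf y$ and all $\mathbf v\in V$, with a constant $L$. Applying this at $\mathbf y+\mathbf c$ and using Lemma 1 gives (2.4), with $K(L+1)$ in place of $2K$.

Step 1 makes at most $q^2$ calls on tables with $d/q$ cells, and each call returns at most $d/q$ fits. Steps 2 and 3 therefore produce $O(d^2)$ residual vectors. Once the entries of such a vector and their absolute values have been sorted, each of the at most $d$ criteria is evaluated in constant time. The operation count thus satisfies

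$$
T(d)\le q^2T(d/q)+Cd^3\log(2d)
$$

for an absolute constant $C$. Since $q\ge2$, induction gives $T(d)\le2Cd^3\log(2d)$. □

**Proof of Theorem 6:** Let $\mathbf y^*=\mathbf y+\mathbf c$. Since $\mathbf r-\mathbf c=\mathbf y-\hat{\mathbf u}$, (2.4) gives a constant $K'$ such that

$$
\rho_B(\mathbf r)\le\|\mathbf r-\mathbf c\|\le K'\|\mathbf y-\mathbf v\|\qquad(\mathbf v\in V).\tag{A.7}
$$

The set $R$ omits at most $m$ cells, and feasibility implies $m<\delta$. The rows $\mathbf z_k$ of $\mathbf Z$ with $k\in R$ therefore have rank $p$. As the counts are positive, $\tilde{\mathbf u}$ exists and is unique.

By the mean value theorem, $\exp(y_k^*)-\exp(\tilde u_k)=\omega_k(y_k^*-\tilde u_k)$ for some $\omega_k>0$. The likelihood equations become

$$
\sum_{k\in R}\omega_k(y_k^*-\tilde u_k)\mathbf z_k=\mathbf 0.
$$

Thus $\tilde{\mathbf u}-\hat{\mathbf u}$ is a weighted least squares fit to $(r_k)_{k\in R}$. For any positive weights, such a fit is a convex combination of the exact fits to the nonsingular subsets of $p$ cells (Ben-Tal and Teboulle 1990). There are finitely many such subsets, so $\|\tilde{\mathbf u}-\hat{\mathbf u}\|$ is at most a constant times $\rho_B(\mathbf r)+1$. By (2.4) and (A.7), $\tilde{\mathbf u}$ withstands $B$.

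For the second assertion take $\mathbf v=\ln(N\boldsymbol\pi)$. With probability tending to one the uncontaminated counts are positive, and $\|\mathbf y-\mathbf v\|=O_p(N^{-1/2})$. By (2.4), $N^{1/4}\tau$ converges in probability to a positive constant. By (A.7), both $\rho_B(\mathbf r)$ and $\|\mathbf r-\mathbf c\|$ are $O_p(N^{-1/2})$. Hence, with probability tending to one, $|r_k|<\tau$ for all $k\notin S$, and $|r_k|>\rho_B(\mathbf r)+\tau$ for all $k\in S$. □
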